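# The Price of the First Cuts in Differentially Private Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based clustering methods split a weighted graph by cutting heavy edges of a minimum spanning tree. We determine how accurately the first few cuts can be made under $(\epsilon,\delta)$ weight-differential privacy, where the topology is public and one individual may shift every weight by $\mu$. The separation of a partition is the weight of its lightest crossing edge. Let $L=\ln(\epsilon/\delta)$, and assume $\epsilon\le1$, $L\ge6$, $2\le K\le L$ and $n\ge\max(K^2,200L)$. On the worst $n$-vertex topology, the optimal additive loss in separation of a private partition into $K$ parts is
$$\Theta\!\left(\frac{\mu}{\epsilon}\cdot\frac{L\,\ln n}{\ln(2L/K)}\right).$$
The costs of $n$ and of $\delta$ therefore multiply, even for a single cut. The lower bound holds on complete graphs and on certain planar graphs of treewidth two, with clusters that satisfy the strong homogeneity condition of Pinot et al. (2018).

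## 1 Introduction

A Minimum Spanning Tree (MST) is a convenient tool for finding clusters of arbitrary shape. Deleting its heaviest edge gives the best separated split of the vertices, and further deletions refine this split. When the weights are computed from personal data, such as the number of users who visit two given web pages, the resulting partition has to be released privately.

Pinot et al. (2018) proposed to release a private spanning tree and then cut it. They show that, for homogeneous clusters, the tree is likely to contain each cluster as a subtree. Their bound (Theorem 13) becomes informative when the weights between clusters exceed those inside clusters by about $\mu n\log n/\epsilon$. To see how far guarantees of this kind can be improved, we ask for much less. The algorithm may use approximate differential privacy and need not build a tree. It only has to make one cut, or a few cuts, without splitting a cluster. How well separated must the best available cut be?

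Two special cases are easy. If the topology is a tree, one selects an edge, and a margin of $O(\mu\log n/\epsilon)$ is enough. If the best cut beats every other cut by a large enough multiple of $\mu\log(1/\delta)/\epsilon$, it is stable and can be released exactly. One might expect the general cost to be the sum of these two quantities. We show that it is governed by the product $\log n\cdot\log(1/\delta)$, up to a doubly logarithmic factor that we also determine. For constant $\epsilon$ and $\delta=n^{-\Theta(1)}$, a single cut costs $\Theta(\mu\log^2n/\log\log n)$.

The hard instances have many nested scales. A cut that respects the clusters must follow the boundaries of some finest scale. These boundaries encode about $\log(1/\delta)$ random bits, which a small change of the weights erases. A private algorithm can therefore use none of the scales, while the margins of all the scales add up.

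**Contributions:**

1. We construct graphs with strongly homogeneous clusters and a well separated partition, on which every private algorithm is likely to split a cluster (Theorem 1). With slightly different parameters, every edge of a privately released spanning tree is likely to split a cluster (Corollary 3.1).
2. We give an algorithm that works on every connected topology (Theorem 2). In the parameter range stated in the abstract, it matches the lower bound up to an absolute constant (Theorem 3).
3. For a single cut and sufficiently small $\delta$, we prove the same lower bound when the weights count the common visitors of web pages and privacy is required only for actual users (Theorem 4).

## 2 Preliminaries

### 2.1 Notations

Throughout, $G=(V,E)$ is a connected simple graph with $n$ vertices, and $w:E\to\mathbb R$ is a weight function. Small weights join similar vertices. A *$K$-partition* is a partition of $V$ into $K$ nonempty parts, where $2\le K\le n$. A partition *cuts* an edge if the endpoints lie in different parts.

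**Definition 2.1 (Separation and loss).** For a $K$-partition $P$, let
$$\mathrm{SEP}_w(P)=\min\{w(e): P\text{ cuts }e\},\qquad \mathrm{OPT}_K(w)=\max_P\mathrm{SEP}_w(P).$$
The *loss* of $P$ is $\mathrm{OPT}_K(w)-\mathrm{SEP}_w(P)$.

This is the maximum-spacing objective of single linkage. The optimum is attained by deleting the $K-1$ heaviest edges of an MST.

Suppose that $V$ is divided into clusters, possibly many more than $K$. A partition is *correct* if it splits no cluster. If every cluster is connected by edges of weight at most $a$, we call $\mathrm{OPT}_K(w)-a$ the *margin*. A $K$-partition whose loss is smaller than the margin cuts no edge of weight at most $a$, so it is correct.

### 2.2 Differential privacy for edge weights

We use the model of Sealfon (2016) with the neighboring relation of Pinot et al. (2018).

**Definition 2.2.** Weight functions are neighbors, written $w\sim w'$, if $\|w-w'\|_\infty\le\mu$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private on $G$ if
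$$\mathbb P[\mathcal A(w)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in O]+\delta$$
for all $w\sim w'$ and all sets $O$ of outputs.

Applying the definition $g$ times gives *group privacy*. Since $\sum_{i<g}e^{i\epsilon}\le e^{g\epsilon}/\epsilon$, whenever $\|w-w'\|_\infty\le g\mu$ we have
$$\mathbb P[\mathcal A(w)\in O]\le e^{g\epsilon}\big(\mathbb P[\mathcal A(w')\in O]+\delta/\epsilon\big).\tag{1}$$
We write $L=\ln(\epsilon/\delta)$. Inequality (1) is vacuous once $g\ge L/\epsilon$.

**Definition 2.3 (Optimal loss).** $\gamma_K(G)$ is the infimum of all $\gamma$ such that some $(\epsilon,\delta)$-differentially private algorithm on $G$ returns, for every $w$, a $K$-partition of loss at most $\gamma$ with probability at least $1/2$.

### 2.3 Private clustering and known lower bounds

Later work in this model has mostly concerned whole trees. The optimal error in total MST weight is $\tilde\Theta(n^2)$ under pure privacy (Hladík and Tětek, 2025) and $\tilde\Theta(n^{3/2})$ under approximate privacy (Pagh et al., 2025). For $\ell_1$-neighbors, Deng et al. (2025) and Imola et al. (2026) prove lower bounds for hierarchical clustering, and the latter also treat spanning trees. Gupta et al. (2010) find a single minimum cut with error $O(\log n/\epsilon)$, but they sum the crossing edges and protect only one edge.

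We know of no published study of $\gamma_K$ itself. For $K=2$, releasing a tree or applying the exponential mechanism (McSherry and Talwar, 2007) to all cuts gives a bound polynomial in $n$. Standard methods give two lower bounds:

- Selection (Bafna and Ullman, 2017), embedded in a star, gives $\Omega(\mu\log n/\epsilon)$ for small $\delta$.
- A packing argument (Hardt and Talwar, 2010), combined with (1), gives $\Omega(\mu\min(n,L)/\epsilon)$.

For $L=\Theta(\log n)$, our bound exceeds both by a factor of order $\log n/\log\log n$.

Several of our ingredients have precedents. The topology is a many-branched version of the diamond graphs used in metric embeddings (Gupta et al., 2004). Finding the last scale at which an output agrees with a hidden random input is in the spirit of the interior-point lower bound of Bun et al. (2015). Applying group privacy to one block of the data at a time also appears in a recent lower bound for private learning (arXiv:2612.50950). Our sampling lemma is a variant of the choosing mechanism (Beimel et al., 2013) and of the restricted exponential mechanism (Brown et al., 2021). The exact release of stable answers, mentioned in the introduction, goes back to Dwork and Lei (2009).

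## 3 The cost of private cuts

We present 1) the hard instances, 2) the lower bound, 3) a matching algorithm, and 4) the resulting trade-off.

### 3.1 Homogeneous clusters with many scales

Fix integers $K\ge2$, $B\ge4$ and $J,g\ge1$, and a real number $a>0$.

**Definition 3.1 (Diamond graph).** The graph $D=D(K,B,J)$ is built in generations. Generation $0$ is a path with $K$ vertices and $K-1$ edges. For $j=0,\dots,J-1$ and each edge $f=uv$ of generation $j$, add a set $N(f)$ of $B$ new vertices, and join each of them to its two *parents* $u$ and $v$. The new vertices and edges form generation $j+1$. Old edges are kept.

The graph $D$ is planar and has treewidth two. It has $(K-1)(2B)^j$ edges of generation $j$, and at most $K(2B)^J$ vertices.

**Definition 3.2 (Hidden hierarchy).** Every vertex of positive generation tosses an independent fair coin to choose one of its parents. The spanning tree $T$ of $D$ consists of the initial path and the edges from each vertex to its chosen parent. For $0\le j<J$, let $\Pi_j$ be the partition of $V(D)$ into the components of the forest formed by the edges of $T$ of generation greater than $j$.

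Thus $\Pi_0$ has $K$ parts, and $\Pi_{j+1}$ refines $\Pi_j$.

Now let $G$ be any connected graph with $D$ as a minor. Fix a partition of $V$ into connected *branch sets*, one for each vertex of $D$, such that adjacent vertices of $D$ have adjacent branch sets. We identify partitions of $V(D)$ with partitions of $V$ that split no branch set. The random weight function on $G$ is
$$w(e)=a+g\mu\,\big|\{0\le j<J:\ \Pi_j\text{ cuts }e\}\big|.\tag{2}$$
The clusters of this instance are the parts of $\Pi_{J-1}$.

These sets meet the requirements of Pinot et al. (2018, Definitions 3.2 and 3.11). In their sense, a set $C$ of at least three vertices is a cluster if, for each nonempty $C_1\subsetneq C$, the outside vertices nearest to $C_1$ in shortest-path distance all belong to $C$. It is *strongly homogeneous* if, in every spanning tree, each tree edge leaving $C$ has weight greater than $w_{\max}^2/w_{\min}$. Here $w_{\max}$ and $w_{\min}$ are the extreme weights of the tree edges inside $C$.

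**Proposition 3.1.** *For every outcome of the coins, each part of $\Pi_{J-1}$ is connected by edges of weight $a$, and the margin $\mathrm{OPT}_K(w)-a$ equals $Jg\mu$. If all branch sets have at least three vertices, these parts are strongly homogeneous clusters.*

*Proof.* A part of $\Pi_{J-1}$ is a union of branch sets joined along edges of $T$, so it is connected in $G$. Its internal edges have weight $a$, and the edges leaving it have weight at least $a+g\mu$. This gives the nearest-vertex property. It also gives strong homogeneity, because $w_{\max}^2/w_{\min}=a$. An edge cut by $\Pi_0$ is cut by every $\Pi_j$, so it has the largest possible weight $a+Jg\mu$. Hence $\Pi_0$ is optimal. ∎

The next lemma says that each scale has coins that the other scales do not reveal.

**Lemma 1.** *Let $f\in T$ have generation $j<J$, and let $y\in N(f)$. Flipping the coin of $y$ changes no partition $\Pi_i$ with $i\ne j$, and changes $T$ only in generation $j+1$.*

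*Proof.* Write $f=uv$. The flip exchanges the edges $yu$ and $yv$, both of generation $j+1$. If $i>j$, the forest defining $\Pi_i$ uses neither edge. If $i<j$, this forest contains $f$, so attaching $y$ to $u$ or to $v$ gives the same components. ∎

### 3.2 No private algorithm finds a correct cut

We allow the algorithm to output a list of guesses. This will let us treat spanning trees as well.

**Theorem 1.** *Let $G$ be a connected graph with $D(K,B,J)$ as a minor, where $B\ge4$. Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private on $G$ and return a list of at most $\ell$ partitions, each with at least $K$ parts. For the random weights (2),*
$$\mathbb P\big[\mathcal A(w)\text{ contains a correct partition}\big]\le 2e^{g\epsilon}\left(\ell\,e^{-BK/32}+\delta/\epsilon\right).$$

The right-hand side does not depend on the number $J$ of scales, whereas the margin $Jg\mu$ grows linearly with it.

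*Proof.* A partition that splits a branch set is never correct, so we discard such partitions from the list. All congruences below are modulo $2$.

For $\sigma\in\{0,1\}$, let $c_\sigma(P)$ be the number of edges of $T$ that are cut by $P$ and have generation $\equiv\sigma$. Since $T$ is a spanning tree and $P$ has at least $K$ parts, $c_0(P)+c_1(P)\ge K-1$. Call $P$ *$\sigma$-good* if it is correct and $c_\sigma(P)\ge c_{1-\sigma}(P)$. Every correct partition is $0$-good or $1$-good, and a $\sigma$-good partition satisfies
$$c_\sigma(P)\ge (K-1)/2\ge K/4.$$
Fix $\sigma$. We bound the probability that $\mathcal A(w)$ contains a $\sigma$-good partition.

*Step 1: erase every other scale.* Define
$$w^\sigma(e)=a+2g\mu\,\big|\{0\le j<J:\ j\not\equiv\sigma,\ \Pi_j\text{ cuts }e\}\big|.$$
The indices $j$ for which $\Pi_j$ cuts $e$ form an interval. In an interval, the numbers of odd and even integers differ by at most one. Therefore
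$$\|w-w^\sigma\|_\infty\le g\mu.\tag{3}$$

*Step 2: identify the hidden coins.* Call a vertex *free* if it belongs to $N(f)$ for some $f\in T$ of generation $\equiv\sigma$. Free vertices have generation $\not\equiv\sigma$, whereas the set of free vertices is determined by the coins of generation $\equiv\sigma$. Let $H$ record the coins of all vertices that are not free. Conditionally on $H$, the coins of the free vertices are independent and fair.

Apply Lemma 1 to one free vertex at a time. It shows that the free coins affect neither the edges of $T$ of generation $\equiv\sigma$ nor the partitions $\Pi_i$ with $i\not\equiv\sigma$. Hence $w^\sigma$ is a function of $H$. Given $H$, the list $\mathcal A(w^\sigma)$ is independent of the free coins.

*Step 3: a fixed partition is rarely good.* Fix $H$ and a partition $P$. Then $c=c_\sigma(P)$ is determined, and so are the $c$ edges that it counts. If $c<K/4$, then $P$ is not $\sigma$-good. The same holds if one of these edges has generation $J$, because $P$ then splits a cluster.

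Otherwise, the sets $N(f)$ of these $c$ edges are disjoint and contain $Bc$ free vertices in total. The two parents of each such vertex lie in different parts of $P$. So $P$ cuts the edge to its chosen parent with probability at least $1/2$, independently for different vertices. All these edges count towards $c_{1-\sigma}(P)$. Since $c\le Bc/4$, Hoeffding's inequality gives
$$\mathbb P[P\text{ is }\sigma\text{-good}\mid H]\le\mathbb P\big[\mathrm{Bin}(Bc,\tfrac12)\le Bc/4\big]\le e^{-Bc/8}\le e^{-BK/32}.$$

*Step 4: apply privacy.* By Steps 2 and 3 and a union bound, $\mathcal A(w^\sigma)$ contains a $\sigma$-good partition with probability at most $\ell e^{-BK/32}$. For each fixed $T$, the lists containing a $\sigma$-good partition form a fixed set of outputs. Apply (1) to this set, using (3), and average over $T$:
$$\mathbb P[\mathcal A(w)\text{ contains a }\sigma\text{-good partition}]\le e^{g\epsilon}\big(\ell e^{-BK/32}+\delta/\epsilon\big).$$
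Summing over the two values of $\sigma$ proves the theorem. ∎

### 3.3 A matching private algorithm

In the hard instances, the number of components grows by a factor of order $B$ at every scale. Our algorithm uses the fact that such growth cannot continue for more than about $\log_Bn$ scales. Where the growth is slower, there are few enough local cuts to select among them privately.

For $s\in\mathbb R$, an *$s$-component* is a component of the graph $(V,\{e:w(e)<s\})$. Let
$$x_w(s)=(\text{number of }s\text{-components})-K+1.$$
This function is nonincreasing and at most $n$. Moreover, $x_w(s)\ge1$ if and only if $s\le\mathrm{OPT}_K(w)$. Set
$$b=\lceil 2L/K\rceil,\qquad R=8\lceil\log_bn\rceil+8,\qquad \Delta=\lceil22L/\epsilon\rceil,\qquad h=\Delta\mu.$$

**Definition 3.3 (Candidates).** A *candidate* is a tuple $o=(s,m,S_1,\dots,S_{K-1})$. Here $s$ is an integer multiple of $h$, the number $m\in\{1,2,4,\dots\}$ is at most $2bn$, and the $S_k$ are nonempty subsets of $V$. Its *prior weight* is $\pi(o)=\prod_{k=1}^{K-1}(m+k)^{-1}$.

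For $r\in\{0,\dots,\Delta\}$ and $\rho=r\mu$, let $F_r(w)$ be the set of candidates satisfying the following conditions.

- **(a)** $s-\rho\ge\mathrm{OPT}_K(w)-Rh$.
- **(b)** $x_w(s+2h+\rho)\ge1$ and $x_w(s+2h-\rho)\le m$.
- **(c)** Each $S_k$ is a union of $(s+\rho)$-components and lies within one $(s+2h-\rho)$-component.
- **(d)** The $(s+2h+\rho)$-components containing $S_1,\dots,S_{K-1}$ are distinct, and each contains at most $2b$ of the $(s-\rho)$-components.

The index $r$ measures how far the weights can move while the candidate stays in $F_0$. The prior weight keeps scales with many components from dominating the others.

**Algorithm 1** FirstCuts$(G,w,K,\epsilon,\delta)$

1. For each $o\in F_0(w)$, compute $q(o,w)=|\{r:o\in F_r(w)\}|$.
2. Draw $o\in F_0(w)$ with probability proportional to $\pi(o)\big(e^{\epsilon q(o,w)/2}-1\big)$.
3. Return the parts $S_1,\dots,S_{K-1}$ and $V\setminus\bigcup_kS_k$.

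From now on, write
$$\Gamma=\frac{\mu}{\epsilon}\cdot\frac{L\,\ln n}{\ln(2L/K)}.$$

**Theorem 2.** *Let $\epsilon\le1$ and $2\le K\le L\le n$. On every connected topology, FirstCuts is $(\epsilon,\delta)$-differentially private and always returns a $K$-partition of loss at most $552\,\Gamma$.*

*Proof.* See Section 6 of the supplementary material. ∎

The set $F_0(w)$ has $n^{O(K)}e^{O(L)}$ elements, which can be listed from the components. For fixed $K$ and $\delta\ge n^{-O(1)}$, the algorithm therefore uses polynomially many operations on real numbers.

The parts can be made connected by post-processing. Split each part into the components it induces in $G$, and then merge adjacent parts until $K$ remain. No new edge is cut. One can then also publish a spanning tree in which these parts are subtrees.

### 3.4 The optimal privacy/accuracy trade-off

**Theorem 3.** *Let $\epsilon\le1$, $L\ge6$, $2\le K\le L$ and $n\ge\max(K^2,200L)$.*

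1. *Every connected $n$-vertex graph satisfies $\gamma_K(G)\le552\,\Gamma$.*
2. *The complete graph on $n$ vertices, and some planar $n$-vertex graph of treewidth two, satisfy $\gamma_K(G)\ge\Gamma/126$.*

*More precisely, each graph in part 2 has a distribution of weights with strongly homogeneous clusters and margin at least $\Gamma/126$, on which every $(\epsilon,\delta)$-differentially private algorithm returns a correct $K$-partition with probability at most $4\sqrt{\delta/\epsilon}<1/5$.*

*Proof.* Part 1 is Theorem 2. For part 2, take
$$B=\left\lceil\frac{32L}{K}\right\rceil,\qquad g=\left\lfloor\frac{L}{2\epsilon}\right\rfloor,\qquad J=\left\lfloor\frac{\ln(n/(3K))}{\ln(2B)}\right\rfloor.$$
We have $B\ge32$ and $2B\le66L/K\le n/(3K)$, so $J\ge1$. Also $|V(D)|\le n/3$. Hence the complete graph has $D$ as a minor with branch sets of size at least three. So does the $n$-vertex graph obtained by attaching at least two leaves to each vertex of $D$, and this graph is planar of treewidth two.

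By Theorem 1 with $\ell=1$, the probability of a correct output is at most
$$2e^{L/2}\big(e^{-L}+e^{-L}\big)=4e^{-L/2}=4\sqrt{\delta/\epsilon}.$$

It remains to estimate the margin. Since $n\ge K^2$ and $n\ge1200$, we have $n/(3K)\ge n^{1/3}$. Moreover, $\ln(2B)\le7\ln(2L/K)$ and $g\ge L/(3\epsilon)$. Using $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we obtain
$$Jg\mu\ge\frac{\ln n}{42\ln(2L/K)}\cdot\frac{L\mu}{3\epsilon}=\frac{\Gamma}{126}.$$
A partition of loss below the margin is correct. By averaging, every private algorithm has an input on which it achieves such a loss with probability less than $1/5$. ∎

The next statement applies to every method that releases a private tree and then cuts it. It holds however the cuts are chosen, even with access to the true weights.

**Corollary 3.1.** *Let $\epsilon\le1$, $L\ge6$ and $n\ge200(L+\ln n)$. The complete graph, and some planar graph of treewidth two, each on $n$ vertices, have a distribution of weights with the following properties. The clusters are strongly homogeneous, and the margin for $K=2$ is at least*
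$$\frac{\mu L\ln n}{126\,\epsilon\ln(L+\ln n)}.$$
*For every $(\epsilon,\delta)$-differentially private algorithm that outputs a spanning tree, with probability at least $1-4\sqrt{\delta/\epsilon}$ no edge of the tree can be deleted without splitting a cluster.*

*Proof.* A spanning tree defines a list of $n-1$ partitions into two parts, one for each deleted edge. Repeat the preceding proof with $K=2$, $\ell=n$ and $B=\lceil16(L+\ln n)\rceil$, keeping the same $g$. Then $\ell e^{-BK/32}\le e^{-L}$ and $J\ge\ln n/(42\ln(L+\ln n))$. ∎

For $L\ge\ln n$, this margin is optimal up to a constant, by Theorem 2 and the post-processing described after it.

Treewidth two cannot be lowered to one. On a tree, the exponential mechanism over the edges gives $\gamma_2(G)=O(\mu\log n/\epsilon)$ even with $\delta=0$.

Bounded degree, on the other hand, does not help. Every planar graph on $p$ vertices is a minor of a square grid of side $O(p)$ (Robertson et al., 1994). For $L\le n^{1/4}$ and large $n$, the $n$-vertex square grid therefore contains $D(K,B,J)$ with $J=\Omega(\ln n/\ln B)$. The proof of Theorem 3 then gives $\gamma_K=\Omega(\Gamma)$ on the grid as well.

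## 4 Graphs built from users' visits

The neighboring relation allows arbitrary small changes to all the weights. One may wonder whether the lower bound depends on changes that no real individual could cause. We therefore return to the application that motivates Pinot et al. (2018).

A database consists of $N$ users, each of whom visits a subset of the $n$ pages in $V$. Two databases are neighbors if they differ in one user. Let $\mathrm{co}(u,v)$ be the number of users who visit both $u$ and $v$. The *overlap* of a $2$-partition is the largest value of $\mathrm{co}(u,v)$ over the pairs that it cuts, and the goal is to minimize it.

For $\epsilon\le1$ and $2\le L\le n$, apply Theorem 2 to the complete graph with $w=-\mathrm{co}$ and $\mu=1$. It finds a partition whose overlap is within $O(L\ln n/(\epsilon\ln L))$ of the minimum. This is again optimal in the following range.

**Theorem 4.** *There are absolute constants $c,L_0>0$ with the following property. Let $\epsilon\le1$, $L\ge\max(L_0,4\ln\ln n)$ and $n\ge200L$. There is an integer*
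$$N\ge \frac{c\,L\ln n}{\epsilon\ln L}$$
*such that every $(\epsilon,\delta)$-differentially private algorithm that outputs a $2$-partition exceeds the minimum overlap by at least $N/8$, with probability greater than $1/2$, on some database of $N$ users.*

*Proof.* See Section 7 of the supplementary material. ∎

## 5 Conclusion

Under approximate differential privacy, the first cuts of a graph can be made with a margin that grows only logarithmically with $n$. In the worst case, however, a cost of order $\mu L/\epsilon$ must be paid at each of about $\ln n/\ln(2L/K)$ scales, even for strongly homogeneous clusters in a planar graph. Our bounds match in the range of Theorem 3, which requires $K\le L$. We have not optimized the constants, and we make no claim of tightness for larger $K$. It would be interesting to know whether the depth of its diamond minors determines the optimal loss of each individual topology, up to the cost of selecting an edge.

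## References

- M. Bafna and J. Ullman. The price of selection in differential privacy. *COLT*, 2017.
- A. Beimel, K. Nissim and U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*, 2013.
- G. Brown, M. Gaboardi, A. Smith, J. Ullman and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*, 2021.
- M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.
- C. Deng, J. Gao, J. Upadhyay, C. Wang and S. Zhou. On the price of differential privacy for hierarchical clustering. *ICLR*, 2025.
- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
- A. Gupta, I. Newman, Y. Rabinovich and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 2004.
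- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- R. Hladík and J. Tětek. Near-universally-optimal differentially private minimum spanning trees. *FORC*, 2025. arXiv:2404.15035.
- J. Imola, R. Pagh and L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- R. Pagh, L. Retschmeier, H. Wu and H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. *PODS*, 2025.
- R. Pinot, A. Morvan, F. Yger, C. Gouy-Pailler and J. Atif. Graph-based clustering under differential privacy. arXiv:1803.03831, 2018.
- N. Robertson, P. Seymour and R. Thomas. Quickly excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 1994.
- A. Sealfon. Shortest paths and distances with differential privacy. *PODS*, 2016.
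- *The sample complexity of private PAC learning.* Preprint, arXiv:2612.50950.

# SUPPLEMENTARY MATERIAL

## 6 Proofs regarding FirstCuts

### 6.1 A sampling lemma

For a finite set $F$ of candidates, write $\pi(F)=\sum_{o\in F}\pi(o)$.

**Lemma 2.** *Let $\epsilon\le1$ and $0<\delta<1$. Suppose that the finite sets $F_0(w),\dots,F_\Delta(w)$ and a number $M$ satisfy:*

1. *$F_{r+1}(w)\subseteq F_r(w')$ for all $r<\Delta$ and all $w\sim w'$, including $w'=w$;*
2. *$0<\pi(F_0(w))\le M\,\pi(F_\Delta(w))$ for all $w$;*
3. *$e^{\epsilon\Delta/2}\ge1+2M\epsilon/\delta$.*

*Then the draw in line 2 of Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* Let $\phi(t)=e^{\epsilon t/2}-1$ and $Z_w(O)=\sum_{o\in O}\pi(o)\phi(q(o,w))$. Write $Z_w$ for the sum over all candidates. Note that $q(o,w)=0$ outside $F_0(w)$.

Let $w\sim w'$. Condition 1 gives $q(o,w)\le q(o,w')+1$. Since $\phi(t+1)=e^{\epsilon/2}\phi(t)+\phi(1)$ and $\phi(1)\le\epsilon$,
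$$Z_w(O)\le e^{\epsilon/2}Z_{w'}(O)+\epsilon\,\pi(F_0(w)).$$
Conditions 2 and 3 give
$$Z_w\ge\phi(\Delta+1)\,\pi(F_\Delta(w))\ge(2\epsilon/\delta)\,\pi(F_0(w)).$$
Therefore
$$Z_w(O)\le e^{\epsilon/2}Z_{w'}(O)+\tfrac\delta2Z_w.\tag{4}$$
Exchanging $w$ and $w'$, and taking $O$ to be all candidates, yields $(1-\frac\delta2)Z_{w'}\le e^{\epsilon/2}Z_w$.

Put $p=Z_w(O)/Z_w$ and $p'=Z_{w'}(O)/Z_{w'}$. Combining the last inequality with (4) gives $(1-\frac\delta2)(p-\frac\delta2)\le e^\epsilon p'$. As $p\le1$, it follows that $p\le e^\epsilon p'+\delta$. ∎

### 6.2 Proof of Theorem 2

We check the conditions of Lemma 2 with $M=e^{9L}$, and then bound the loss. Condition 3 holds because $e^{\epsilon\Delta/2}\ge e^{11L}\ge1+2e^{10L}$.

*Condition 1.* Let $w\sim w'$. Then $\mathrm{OPT}_K(w')\le\mathrm{OPT}_K(w)+\mu$. For every $t$, the $(t-\mu)$-components of $w$ refine the $t$-components of $w'$, which refine the $(t+\mu)$-components of $w$.

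Take $o\in F_{r+1}(w)$ and $\rho=r\mu$. These two facts give (a), (b) and (c) for $w'$ and $\rho$ directly. For (d), the $(s+2h+\rho)$-component of $w'$ containing $S_k$ lies inside the $(s+2h+\rho+\mu)$-component of $w$ containing $S_k$. The former components are therefore distinct. Each $(s-\rho)$-component of $w'$ contains an $(s-\rho-\mu)$-component of $w$, so the bound $2b$ is inherited too. Hence $o\in F_r(w')$.

*Condition 2: upper bound on $\pi(F_0(w))$.* Write $\mathrm{OPT}=\mathrm{OPT}_K(w)$. By (a) and (b),
$$\mathrm{OPT}-Rh\le s\le\mathrm{OPT}-2h,$$
so $s$ takes at most $R$ values. Fix one, and let $x=x_w(s+2h)\ge1$.

There are $x+K-1$ components at level $s+2h$. The components containing $S_1,\dots,S_{K-1}$ can thus be chosen in at most $\prod_{k=1}^{K-1}(x+k)$ ways. By (c) and (d), each $S_k$ then has at most $2^{2b}=4^b$ possibilities. By (b), $m$ ranges over powers of two with $m\ge x$, and
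$$\sum_m\prod_{k=1}^{K-1}\frac{x+k}{m+k}\le\sum_m\frac{x+1}{m+1}\le\sum_m\frac{2x}{m}\le4.$$
Consequently,
$$\pi(F_0(w))\le4R\cdot4^{b(K-1)}.\tag{5}$$

*Condition 2: lower bound on $\pi(F_\Delta(w))$.* Consider the multiples $s$ of $h$ with
$$\mathrm{OPT}-(R-1)h\le s\le\mathrm{OPT}-3h.$$
There are at least $R-4$ of them. For each, the ratio $x_w(s-h)/x_w(s+3h)$ is at least $1$. The product of these ratios telescopes and is at most $n^4$. So at most $4\log_bn\le(R-8)/2$ ratios exceed $b$, and at least $R/2$ values of $s$ satisfy
$$x_w(s-h)\le bx,\qquad\text{where }x=x_w(s+3h)\ge1.$$

Fix such an $s$. The number of $(s-h)$-components exceeds the number of $(s+3h)$-components by at most $bx$. An $(s+3h)$-component that contains more than $2b$ of the $(s-h)$-components contributes at least $2b$ to this excess. There are thus at most $x/2$ such components, and at least $x/2+K-1$ others.

Choose an ordered list of $K-1$ of these others, and an $(s+h)$-component $S_k$ inside each. Let $m$ be the power of two in $[bx,2bx)$, so that $x_w(s+h)\le x_w(s-h)\le m$. The resulting candidate satisfies (a)–(d) with $\rho=h$, so it belongs to $F_\Delta(w)$. The total prior weight of these candidates is at least
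$$\prod_{k=1}^{K-1}\frac{x/2+k}{2bx+k}\ge(4b)^{-(K-1)}.$$
Summing over $s$ gives
$$\pi(F_\Delta(w))\ge\tfrac R2\,(4b)^{-(K-1)}>0.\tag{6}$$
Since $4b\le4^b$ and $bK\le2L+K\le3L$, inequalities (5) and (6) imply
$$\frac{\pi(F_0(w))}{\pi(F_\Delta(w))}\le8\cdot16^{b(K-1)}\le16^{bK}\le e^{9L}.$$
Lemma 2 now applies. Line 3 of the algorithm is post-processing, so FirstCuts is $(\epsilon,\delta)$-differentially private.

*Accuracy.* The selected candidate belongs to $F_0(w)$. By (d), the sets $S_k$ lie in $K-1$ distinct $(s+2h)$-components. By (b), there are at least $K$ such components. The output is therefore a $K$-partition.

By (c), all its parts are unions of $s$-components, so its separation is at least $s$. By (a), its loss is at most $Rh$. Finally, $2\le b\le n$ gives $R\le24\log_bn\le24\ln n/\ln(2L/K)$, and $h\le23\mu L/\epsilon$. Hence $Rh\le552\,\Gamma$. ∎

## 7 Proof regarding users' visits

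We prove Theorem 4. Take $K=2$ and
$$B=\lceil2L\rceil,\qquad g=\left\lfloor\frac L{2\epsilon}\right\rfloor,\qquad J=\left\lfloor\frac{\ln(n/2)}{\ln(2B)}\right\rfloor,\qquad N=Jg.$$
Then $1\le J\le\ln n$ and $|V(D)|\le n$. Moreover,
$$N\ge\frac{L\ln n}{12\,\epsilon\ln(5L)},$$
which has the required order. Choose $L_0\ge8$ large enough that this implies $N\ge384\ln n$.

Divide the pages into nonempty branch sets, and draw $T$ and $\Pi_0,\dots,\Pi_{J-1}$ as in Definition 3.2. For each $j<J$, create $g$ *users of scale $j$*. Each of them visits a union of parts of $\Pi_j$, including every part independently with probability $1/2$. Call the resulting database $X$.

*An accurate partition is correct.* Condition on $T$. If $u$ and $v$ lie in one part of $\Pi_{J-1}$, then $\mathrm{co}(u,v)\sim\mathrm{Bin}(N,1/2)$. If $\Pi_0$ separates them, then $\mathrm{co}(u,v)\sim\mathrm{Bin}(N,1/4)$.

By Hoeffding's inequality, except with probability $n^2e^{-N/128}\le1/n$, all counts of the first kind are at least $7N/16$ and all counts of the second kind are at most $5N/16$. In that case $\Pi_0$ has overlap at most $5N/16$. Any partition that exceeds the minimum overlap by less than $N/8$ then splits no part of $\Pi_{J-1}$, so it is correct.

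*A private partition is rarely correct.* Say that $P$ has *type $j$* if it splits no branch set, cuts an edge of $T$ of generation $j$, and cuts no edge of $T$ of generation $j+1$. A correct $2$-partition cuts some edge of $T$, but none of generation $J$. It therefore has type $j$ for some $j<J$.

Fix $j<J$. Let $X^j$ be obtained from $X$ by replacing the $g$ users of scale $j$ with users who visit nothing. Condition on all coins except those of the vertices in the sets $N(f)$, where $f\in T$ has generation $j$. The remaining coins are independent and fair. By Lemma 1, they affect neither the edges of $T$ of generation $j$ nor any $\Pi_i$ with $i\ne j$. They are thus conditionally independent of $X^j$, and hence of $\mathcal A(X^j)$.

Suppose that a fixed partition cuts an edge $f\in T$ of generation $j$. It can have type $j$ only if each of the $B$ vertices of $N(f)$ lies in the same part as its chosen parent. This has probability at most $2^{-B}\le e^{-L}$. So $\mathcal A(X^j)$ has type $j$ with probability at most $e^{-L}$.

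The databases $X$ and $X^j$ differ in at most $g$ users. Apply group privacy, as in (1), for each fixed $T$ and $X$, and then average:
$$\mathbb P[\mathcal A(X)\text{ has type }j]\le e^{g\epsilon}\big(e^{-L}+\delta/\epsilon\big)\le2e^{-L/2}.$$

Since $J\le\ln n\le e^{L/4}$, the algorithm exceeds the minimum overlap by less than $N/8$ with probability at most
$$2Je^{-L/2}+\frac1n\le2e^{-L/4}+\frac1n<\frac12.$$
This probability is an average over $X$, so the same bound holds for some fixed database. ∎
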